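# Incremental and Shuffle-Once SGD with Momentum: Nearly Doubled Convergence Exponents for Definable Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study SGD with heavy-ball or Nesterov momentum when it passes through a finite sum in a fixed order. The components are Lipschitz smooth, bounded from below, definable, and possibly nonconvex. The iterates are assumed to be bounded, which is automatic for coercive objectives. For constant momentum, Qiu, Ma, and Milzarek obtained the asymptotic bound $\min_{k\le T}\|\nabla f(x^k)\|^2=\mathcal O(T^{-1+\varepsilon})$ after $T$ epochs. We prove that the momentum schedule $\beta_k=1-ak^{-r}$, with any $r\in(0,1)$ and suitable step sizes, gives $\mathcal O(T^{-(1+r)+\varepsilon})$. Under the Łojasiewicz inequality the iterates converge, and the convergence exponents of momentum-free shuffling are multiplied by $1+r$, up to an arbitrarily small loss. An example shows that without momentum, no choice of permutations and small step sizes improves the old exponents. The proofs rest on a regularity theorem: on suitable long blocks of epochs, the iterates agree with a polynomial curve up to any prescribed power of $1/k$. The constants depend on the problem, and reshuffling in every epoch is not covered.

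## 1 Introduction

Consider the finite-sum problem
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x) \tag{1}$$
with smooth, possibly nonconvex components. A standard solver visits the components in the order given by a permutation and applies a momentum step after each mini-batch. Following Qiu, Ma, and Milzarek [15], we call this method RRM. When one permutation is kept throughout, it is known as the incremental or shuffle-once momentum method.

The analysis in [15] shows that RRM is as fast as shuffling without momentum. For definable $f$ and step sizes $\alpha_k\sim k^{-\gamma}$, $\gamma\in(\frac12,1)$, it also shows that a run with an accumulation point converges and satisfies
$$\min_{k\le T}\|\nabla f(x^k)\|^2=o\big(T^{-2(1-\gamma)}\big). \tag{2}$$
The exponent in (2) is below one and does not involve the momentum parameter. This leaves open whether momentum can make the method faster on definable problems. We show that it can.

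### 1.1 Related work

Momentum with a fixed data order was analyzed by Tseng [19] and by Tran, Nguyen, and Tran-Dinh [18]. Li, Milzarek, and Qiu [10] proved last-iterate rates for shuffling without momentum. For a Łojasiewicz exponent $\theta\in(\frac12,1)$, their optimized rate is $\|x^k-x^*\|=\mathcal O(k^{-(1-\theta)/(3\theta-1)})$. Shaw and Whalley [16] showed that momentum reduces the bias of random and symmetric reshuffling on strongly convex problems. Our epoch recursion uses a related cancellation.

Vanishing friction is known to improve Łojasiewicz-type exponents for convex functions under flatness and growth conditions [1]. Recent acceleration results assume strong convexity with higher-order smoothness [13] or a gradient aiming condition [7]. The Polyak–Łojasiewicz inequality alone does not allow acceleration in the worst case [21]. Nonconvex flows with vanishing friction were studied in [4, 6].

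Several ideas in our proof come from other areas. Differentiating along definably chosen curves is Kurdyka's technique [9]. We combine it with the selection theorem of Fefferman and Shvartsman [5]. The resulting vector fields resemble those of Lipschitz stratifications [12] and those used by Palamodov in mechanics [14]. We identify a limit equation in the spirit of the projection formula of [3], and we iterate a compactness argument across scales as in elliptic regularity theory [2].

### 1.2 Contributions

We use $\alpha_k=\alpha k^{-\gamma}$ and $\beta_k=1-ak^{-r}$, where $0<r<1$ and $\frac{1+r}2<\gamma<1+r$. The upper bounds assume Lipschitz smooth, lower bounded, definable components and bounded iterates.

*Iteration complexity.* If the permutation is fixed or changes rarely, then
$$\min_{k\le T}\|\nabla f(x^k)\|^2=\mathcal O\big(T^{-2(1+r-\gamma)+\varepsilon}\big)\qquad\text{for all }\varepsilon>0$$
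(Theorem 4.1). The exponent can be taken arbitrarily close to $2$, the exponent known for full gradient descent on definable functions [8].

*Iterate convergence.* For a fixed permutation and under the Łojasiewicz inequality, the iterates converge at rates determined by the ordinary Łojasiewicz exponent of the limit (Theorem 5.1). The limit need not be isolated or a local minimizer.

*Separation.* Without momentum, the old exponents cannot be improved by any permutations or small step sizes (Proposition 6.1).

| Quantity | Previously known | Barrier without momentum | This paper |
|---|---|---|---|
| $\min_k\Vert\nabla f(x^k)\Vert^2$, all definable problems | $1$ [15] | $1$ | $1+r$ |
| $\Vert x^k-x^*\Vert$ | $\frac{1-\theta}{3\theta-1}$ [10] | $\frac{1-\theta}{3\theta-1}$ | $\frac{(1+r)(1-\theta)}{3\theta-1}$ |
| $f(x^k)-f(x^*)$ | | $\frac1{3\theta-1}$ | $\frac{1+r}{3\theta-1}$ |

*Table 1. Decay exponents for a fixed order and tuned step sizes, up to an arbitrarily small loss. The barriers in the last two rows are proved for $\theta=1-1/\ell$ with even $\ell\ge4$.*

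### 1.3 Notations

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the running indices. For a sequence or curve, we put $\Delta x(t):=x(t+1)-x(t)$ and identify $x(k)$ with $x^k$. The closed unit ball of $\mathbb R^d$ is $\mathbb B$. For time-dependent functions, $\nabla$ is the spatial gradient.

## 2 Algorithm and assumptions

Let $b$ be the batch size and $m=n/b\in\mathbb N$. The permutation $\pi^k$ of epoch $k$ defines the mini-batch functions $F_i:=b^{-1}\sum_{j=(i-1)b+1}^{ib}f_{\pi^k_j}$. Starting from $x^1\in\mathbb R^d$ and $u^1=0$, epoch $k$ sets $y_1=x^k$ and $u_0=u^k$ and computes
$$\hat y_i=y_i-\lambda_k\alpha_ku_{i-1},\qquad u_i=\beta_ku_{i-1}+\nabla F_i(\hat y_i),\qquad y_{i+1}=y_i-\alpha_ku_i \tag{3}$$
for $i=1,\dots,m$. It returns $x^{k+1}=y_{m+1}$ and $u^{k+1}=u_m$. We allow $\lambda_k\equiv0$ (heavy ball) or $\lambda_k\equiv\beta_k$ (Nesterov).

Within an epoch, (3) is the recursion of [15]. Between epochs we carry over the buffer $u$, as PyTorch does, whereas [15] carries over the last displacement. The two conventions differ by the factor $\alpha_{k+1}/\alpha_k$, and our results are for (3).

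**Assumption 2.1.** We work with the following conditions.

- **(A.a)** Every $f_i$ has an $L$-Lipschitz gradient and satisfies $f_i\ge\bar f$.
- **(A.b)** $\alpha_k=\alpha k^{-\gamma}$ and $\beta_k=1-ak^{-r}$, where $\alpha>0$, $a\in(0,1]$, $r\in(0,1)$, and $\frac{1+r}2<\gamma<1+r$.
- **(B.a)** The restrictions of the $f_i$ to closed balls are definable in a common o-minimal structure on the real field.
- **(B.b)** The sequence $\{x^k\}_k$ is bounded.
- **(S.a)** The permutation $\pi^k$ does not depend on $k$.
- **(S.b)** For every $\varepsilon>0$, the permutation changes $\mathcal O(K^\varepsilon)$ times in the first $K$ epochs.

Condition (B.a) covers semialgebraic, real-analytic, and log-exp components. Conditions (B.a) and (B.b) are stronger than their counterparts in [15], which ask only for definability of $f$ and one accumulation point. Clearly (S.a) implies (S.b). We set
$$\tau:=1+r-\gamma,\qquad \nu:=2\gamma-\tau .$$
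By (A.b), $0<\tau<\min\{1,\gamma\}$ and $\tau<\nu<4$. The accumulated effective step size $\sum_{k\le K}\alpha_k/(1-\beta_k)$ has order $K^\tau$.

## 3 Challenges and basic properties

### 3.1 Challenges and motivation

A momentum parameter near one lets the iterates advance with the effective step size $\alpha_k/(1-\beta_k)$, while a fixed order perturbs the gradient only by $\mathcal O(\alpha_k)$ plus terms of the size of the velocity. Two difficulties arise in exploiting this.

- *Weak friction.* The energy decreases in proportion to the squared velocity. A slowly moving iterate can still have a large gradient if it oscillates across a narrow valley. Arguments based on the Kurdyka–Łojasiewicz inequality need the gradient to be comparable to the velocity divided by the effective step size. This comparison fails along such oscillations.
- *Resonance.* Small errors can sustain these oscillations if they are treated as arbitrary perturbations. We must use that the errors of a fixed order are definable functions of the state.

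### 3.2 Epoch recursion, Lyapunov sequence, and polynomial approximation

Let $\sigma(x):=\max_i\|\nabla f_i(x)\|$, and extend the schedules to real arguments. The following exact description of the outer iterates is proved in Appendix C.

**Proposition 3.1 (Epoch recursion).** *Let (A.a)–(A.b) hold and fix a permutation $\pi$. For large real $t$, there are smooth functions $\mu(t),h(t)>0$, independent of $\pi$, a $C^1$ function $\Phi(t,x,z)$, and a map $Z(t,x,v,v')$ with the following properties.*

*(a) If $k$ is large and $\pi^{k-1}=\pi^k=\pi$, then*
$$\mathcal Lx(k)+\nabla_x\Phi\big(k,x^k,Z(k,x^k,\Delta x^{k-1},\Delta x^k)\big)=0, \tag{4}$$
*where $\mathcal Lx(t):=\mu(t)[\Delta x(t)-\Delta x(t-1)]+\Delta x(t)$.*

*(b) The ratios $\mu(t)/t^r$ and $h(t)/t^{\tau-1}$ have finite positive limits. Moreover, $|\mu'|\lesssim\mu/t$ and $|h'|\lesssim h/t$.*

*(c) The gradient $\nabla_x\Phi$ is $\mathcal O(h(t))$-Lipschitz in $(x,z)$. The map $Z$ is $\mathcal O(\alpha_t)$-Lipschitz in $x$ and $\mathcal O(1)$-Lipschitz in $(v,v')$. Furthermore,*
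$$\|Z\|\lesssim\|v\|+\|v'\|+\alpha_t\sigma(x),\qquad \|\nabla_x\Phi-h(t)\nabla f(x)\|\lesssim h(t)\big(\|z\|+\alpha_t\sigma(x)\big).$$

*(d) The function $\Phi$ is bounded for bounded $(x,z)$, uniformly in $t$. Both $\Phi$ and $Z$ are definable in any structure containing the $f_i$ and $\exp$, and so is $\mu$.*

In particular, in the situation of (a),
$$\big\|h(k)^{-1}\mathcal Lx(k)+\nabla f(x^k)\big\|\lesssim\|\Delta x^{k-1}\|+\|\Delta x^k\|+\alpha_k\sigma(x^k). \tag{5}$$
We define the Lyapunov sequence
$$\mathcal R_k:=f(x^k)+H_k\|\Delta x^{k-1}\|^2,\qquad H_k:=\frac{\mu(k)+1}{2h(k)}=\mathcal O(k^\gamma).$$

**Proposition 3.2 (Descent).** *Let (A.a)–(A.b) and (S.a) hold. Then $\{f(x^k)\}_k$ is bounded, so (B.b) holds if $f$ is coercive. There are $f^*\in\mathbb R$ and $C_0>0$ such that $e_k:=\mathcal R_k-f^*+C_0k^{-\nu}$ tends to zero and, for large $k$,*
$$e_{k+1}\le e_k-\frac{\|\Delta x^k\|^2}{8h(k)}. \tag{6}$$

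*Proof.* Abbreviate $\mu=\mu(k)$ and $h=h(k)$. We have
$$\langle\mathcal Lx(k),\Delta x^k\rangle\ge\tfrac{\mu+2}2\|\Delta x^k\|^2-\tfrac\mu2\|\Delta x^{k-1}\|^2.$$
Together with (5), the descent lemma, and Young's inequality, this gives
$$\mathcal R_{k+1}-\mathcal R_k\le\Big[H_{k+1}-H_k-\frac1{4h}+C\Big]\|\Delta x^k\|^2-\Big[\frac1{2h}-C\Big]\|\Delta x^{k-1}\|^2+Ch\alpha_k^2\sigma(x^k)^2 .$$
Here $h\to0$ and $H_{k+1}-H_k=\mathcal O(\mu/(kh))=o(1/h)$. Also $h\alpha_k^2\lesssim k^{-\nu-1}$, and (A.a) implies $\sigma(x)^2\le2Ln(f(x)-\bar f)$. Hence, for large $k$,
$$\mathcal R_{k+1}\le\mathcal R_k-\frac{\|\Delta x^k\|^2}{8h}+Ck^{-\nu-1}(\mathcal R_k-\bar f).$$
Since $\sum_k k^{-\nu-1}<\infty$, the sequence $\mathcal R_k$ is bounded. For large $C_0$, the sequence $\mathcal R_k+C_0k^{-\nu}$ therefore satisfies (6). We let $f^*$ be its limit. ∎

The next theorem is the main step of the paper.

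**Theorem 3.3 (Polynomial approximation).** *Let (A.a)–(A.b), (B.a)–(B.b), and (S.b) hold, and let $\kappa\in(0,1)$ and $A>0$. There is $N\in\mathbb N$ with the following property. For every large $K$, there are an integer interval $I\subseteq[K,2K]$ of length at least $K^{1-\kappa}$, on which $\pi^k$ is constant, and a polynomial curve $P$ of degree at most $N$ such that*
$$\|x^k-P(k)\|\le K^{-A}\qquad\text{for all }k\in I.$$

*Proof sketch.* The full proof is in Appendices B and D. We subtract a polynomial from the iterates and rescale the remainder to unit size. The remainder approximately solves a momentum recursion whose potential lies in a fixed definable family. These potentials need not be bounded or converge.

We nevertheless show that, on some subinterval, the rescaled trajectories converge strongly to a solution of a smooth differential equation on a definable manifold. A Taylor polynomial of this solution improves the approximation by a factor $\delta^N$ on a block that is shorter by a factor $\delta$. Iterating with large $N$ gives the claim.

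**Corollary 3.4.** *Let the assumptions of Theorem 3.3 hold, let $\kappa\in(0,1-r)$, and let $D_K$ be the diameter of $\{x^K,\dots,x^{2K}\}$. For every large $K$, there is $k\in(K,2K)$ with*
$$\|\Delta x^{k-1}\|\lesssim K^{\kappa-1}D_K+K^{-5},\qquad \|\nabla f(x^k)\|\lesssim K^{\kappa-\tau}D_K+K^{-\gamma}. \tag{7}$$

*Proof.* Apply Theorem 3.3 with $A=6$. Let $W$ be the length of $I$ and $k$ an interior point. By (T5) in Appendix A, $\|P^{(j)}\|\lesssim(D_K+K^{-6})W^{-j}$ on $I$ for $j=1,2$. Since $\mu(k)\lesssim W\le K$,
$$\|\Delta x^{k-1}\|+\|\Delta x^k\|+\|\mathcal Lx(k)\|\lesssim K^{\kappa-1}D_K+K^{-5}.$$
The gradient bound now follows from (5) and $1/h(k)\lesssim K^{1-\tau}$. ∎

## 4 Iteration complexity

**Theorem 4.1 (Asymptotic complexity).** *Let (A.a)–(A.b), (B.a)–(B.b), and (S.b) hold. Then, for every $\varepsilon>0$,*
$$\min_{k=1,\dots,T}\|\nabla f(x^k)\|^2=\mathcal O\big(T^{-2(1+r-\gamma)+\varepsilon}\big).$$

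*Proof.* Use (7) with $K=\lfloor T/2\rfloor$ and $\kappa<\min\{\varepsilon/2,1-r\}$. The diameters $D_K$ are bounded, and $\gamma>\tau$. ∎

**Remark 4.2 (Discussion).** Formally setting $r=0$ recovers both the exponent and the step size range of (2). As $\gamma\downarrow\frac{1+r}2$, our exponent tends to $1+r$. The common choice $\alpha_k=\alpha/k$ is admissible for every $r$ and gives $\mathcal O(T^{-2r+\varepsilon})$, with no tuning to the problem. Like (2), the bound concerns a fixed problem as $T\to\infty$. Its constants are not explicit.

## 5 Iterate convergence

The function $f$ satisfies the Łojasiewicz inequality at a stationary point $\bar x$ with exponent $\theta\in[\frac12,1)$ if $|f(x)-f(\bar x)|^\theta\lesssim\|\nabla f(x)\|$ near $\bar x$. Real-analytic, semialgebraic, and globally subanalytic functions satisfy it at every stationary point.

**Theorem 5.1 (Last-iterate rates).** *Let (A.a)–(A.b), (B.a)–(B.b), and (S.a) hold, and let $f$ satisfy the Łojasiewicz inequality at every stationary point. Then $\sum_k\|\Delta x^k\|<\infty$, and $x^k$ converges to a stationary point $x^*$. Let $\theta$ be a Łojasiewicz exponent at $x^*$, and put*
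$$\psi:=\min\Big\{\frac{\tau}{2\theta-1},\ \nu\Big\},$$
*with $\psi=\nu$ if $\theta=\frac12$. Then, for every $\varepsilon>0$,*
$$f(x^k)-f(x^*)\lesssim k^{-\psi+\varepsilon},\qquad \|x^k-x^*\|\lesssim k^{-\frac{\psi-\tau}2+\varepsilon},\qquad \min_{j\le k}\|\nabla f(x^j)\|^2\lesssim k^{-\psi-\tau+\varepsilon}.$$

*Proof.* *Step 1: Estimates at selected epochs.* By (6) and the Cauchy–Schwarz inequality,
$$D_K\le\sum_{k=K}^{2K-1}\|\Delta x^k\|\lesssim(K^\tau e_K)^{1/2}. \tag{8}$$
Let $0<\kappa<\min\{\tau/2,(1-r)/4\}$, and let $k=k(K)$ be given by Corollary 3.4. Using $\gamma+\tau=1+r$ and $2\gamma=\nu+\tau$, we obtain
$$\|\nabla f(x^k)\|^2\lesssim K^{2\kappa-\tau}e_K+K^{-\nu-\tau},\qquad 0\le e_k-[f(x^k)-f^*]\lesssim K^{-\frac{1-r}2}e_K+K^{-\nu}. \tag{9}$$

*Step 2: A recursion for $e_K$.* Let $\mathcal S$ be the compact set of accumulation points of $\{x^k\}_k$ at which $\nabla f=0$ and $f=f^*$. By (9), the points $x^{k(K)}$ approach $\mathcal S$. A finite covering gives one exponent $\theta<1$, independent of $\kappa$, that is valid near $\mathcal S$. Since $e_{2K}\le e_{k(K)}$, (9) yields
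$$e_{2K}\lesssim K^{-\frac{1-r}2}e_K+\big(K^{2\kappa-\tau}e_K+K^{-\nu-\tau}\big)^{\frac1{2\theta}}+K^{-\nu}. \tag{10}$$

*Step 3: Solving the recursion.* Define $\psi$ using this $\theta$, and let $\varphi:=\sup\{s\ge0:e_K=\mathcal O(K^{-s})\}$. Suppose that $\varphi<\psi$. Then each of the numbers
$$\varphi+\tfrac{1-r}2,\qquad\tfrac{\varphi+\tau}{2\theta},\qquad\tfrac{\nu+\tau}{2\theta},\qquad\nu$$
exceeds $\varphi$. Insert $e_K\lesssim K^{-\varphi+\kappa}$ into (10) and take $\kappa$ small. As $e_K$ is eventually monotone, this gives $e_K=\mathcal O(K^{-s})$ for some $s>\varphi$, a contradiction. Hence $e_K\lesssim K^{-\psi+\varepsilon}$ for all $\varepsilon>0$.

*Step 4: Convergence and rates.* We have $\psi>\tau$, because $\theta<1$ and $\nu>\tau$. Summing (8) over dyadic blocks proves finite length and the bound on $\|x^k-x^*\|$. Now $\mathcal S=\{x^*\}$, so the argument applies with any exponent at $x^*$. The other two bounds follow from $f(x^k)-f^*\le e_k$ and from (9). ∎

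**Remark 5.2 (Choice of the step sizes).** For $\theta>\frac12$, the value $\gamma=\frac{(1+r)\theta}{3\theta-1}$ satisfies (A.b). The three exponents in Theorem 5.1 then become
$$\frac{1+r}{3\theta-1},\qquad\frac{(1+r)(1-\theta)}{3\theta-1},\qquad\frac{2(1+r)\theta}{3\theta-1}. \tag{11}$$
For $\theta=\frac12$, these values are approached as $\gamma\uparrow1+r$.

## 6 A lower bound without momentum

Let $\ell\ge4$ be even, $n=2$, and $b=d=1$. On $[-1,1]$, put
$$f_{1,2}(x):=\frac{x^\ell}{\ell}\pm\frac{(1-x)^2}2 .$$
Beyond each endpoint, continue $f_i$ by its tangent line plus the squared distance to that endpoint. The components are semialgebraic and satisfy (A.a). The objective is coercive, and its only stationary point is $0$, with Łojasiewicz exponent $\theta=1-1/\ell$.

**Proposition 6.1.** *There is $\bar\alpha>0$ with the following property. Run (3) on this problem with $\beta_k=\lambda_k=0$, $x^1\in(0,\frac12]$, arbitrary permutations, and arbitrary step sizes $\alpha_k\in(0,\bar\alpha]$. Then*
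$$f(x^k)\gtrsim k^{-\frac1{3\theta-1}},\qquad |x^k|\gtrsim k^{-\frac{1-\theta}{3\theta-1}},\qquad\min_{j\le k}|f'(x^j)|^2\gtrsim k^{-\frac{2\theta}{3\theta-1}}.$$

*Proof.* Consider one epoch with step size $\alpha$, started at $x\in(0,\frac12]$, and let $\varsigma=\pm1$ encode the order. The intermediate point is $y=x-\alpha(x^{\ell-1}+\varsigma(x-1))$, and the final point is
$$x^+=x-\alpha(x^{\ell-1}+y^{\ell-1})-\varsigma\alpha^2x^{\ell-1}+\alpha^2(1-x).$$
Since $x^+=x-2\alpha x^{\ell-1}+\mathcal O(\alpha^2)$, we have $x^+\le\frac12$ for small $\bar\alpha$. Since $|y|^{\ell-1}\lesssim x^{\ell-1}+\alpha^3$, we also have
$$x^+\ge x-C\alpha x^{\ell-1}+\tfrac14\alpha^2\ge\max\big\{\tfrac x2,\ x-C^2x^{2\ell-2}\big\}.$$
By the mean value theorem, $(x^+)^{-(2\ell-3)}\le x^{-(2\ell-3)}+C'$. Thus $x^k\gtrsim k^{-1/(2\ell-3)}$, and the claims follow from $3\theta-1=(2\ell-3)/\ell$. ∎

On the same problem, RRM with a fixed order attains the exponents (11) up to an arbitrarily small loss. These are larger by the factor $1+r$. Letting $\ell\to\infty$ also shows that, without momentum and with small steps, no exponent above one in (2) is valid for all definable problems.

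## 7 Conclusion and future directions

For definable finite sums processed in a fixed order, sending the momentum parameter to one nearly doubles the asymptotic convergence exponents of bounded runs. The reason is that such runs contain long blocks of epochs that are almost free of oscillation.

Our analysis does not cover a fresh permutation in every epoch. The sampling error is then no longer a definable function of the state, and we do not determine the best exponents in that case. Explicit constants, the removal of the loss $k^\varepsilon$, and lower bounds over all momentum schedules are also left open.

## Appendix A. Preparatory tools

A *definable family* consists of the fibers of a single definable set or function.

**(T1) Standard facts [20].** In a definable family, subsets of $\mathbb R$ have a bounded number of components. Functions of one variable are $C^1$, and either constant or strictly monotone without zeros, on the intervals between a bounded number of points. Definable choice holds uniformly in parameters. For each finite $\ell$, a definable set is a finite disjoint union of $C^\ell$ manifolds (cells), each with a definable chart. Taking the closure preserves dimension, and the frontier $\overline S\setminus S$ of a nonempty definable set has smaller dimension than $S$.

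**(T2) Speissegger [17].** An o-minimal structure on the real field remains o-minimal when $\exp$ is added. We therefore assume that $\exp$ is definable.

**(T3) Marker–Steinhorn [11].** Every type over an o-minimal expansion of the real field is definable. We use the following consequence. If $S_1,S_2,\dots\subseteq\mathbb R^D$ belong to a definable family and $\mathcal U$ is an ultrafilter on $\mathbb N$, then $\{q:\{i:q\in S_i\}\in\mathcal U\}$ is definable.

**(T4) Fefferman–Shvartsman [5, Theorem 1.1].** Let $\mathcal F$ assign a nonempty compact convex subset of $\mathbb R^D$ to each point of a metric space. Suppose that its restriction to every set of at most $2^D$ points has a $\Lambda$-Lipschitz selection. Then $\mathcal F$ has a $C_D\Lambda$-Lipschitz selection, where $C_D$ depends only on $D$.

**(T5) Polynomials.** Let $P$ have degree at most $N$ and be bounded by $D$ at the integer points of an interval of length $W\ge W_0(N)$. Then $\|P^{(j)}\|\le C_NDW^{-j}$ for all $j\ge0$, within distance one of that interval. This follows by Lagrange interpolation at $N+1$ nearly equispaced integers.

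## Appendix B. Key lemmas

Put $w(u):=u(1+\log^2u)$ and $w(0):=0$. This function is increasing, and $\int_0^\infty du/w(u)=\pi$. Since $w(u)/u$ decreases on $(0,1]$, the expression $w(\min\{1,\|\zeta-\zeta'\|\})$ defines a metric.

### B.1 Vector fields

Let $J_0\subseteq[0,1]$ be a compact interval, $\Omega:=J_0\times\mathbb B$, and let $V$ be $C^1$ near $\Omega$. Points of $\mathbb R^{1+d}$ are written $\zeta=(t,y)$. Consider a point $q=(\zeta_0,E_0)$ and a vector $\xi=(\xi_t,\xi_y,\xi_E)$ in $\mathbb R^{1+d+1}$, and put $\Xi_0:=(\xi_t,\xi_y)$.

We call $(q,\xi)$ *$\Lambda$-good for $V$* if, for all $\zeta_1,\dots,\zeta_{2^{d+1}}\in\Omega$, there are vectors $\Xi_1,\dots,\Xi_{2^{d+1}}\in\mathbb R^{1+d}$ such that
$$|\Xi_i^l-\Xi_j^l|\le\Lambda w(|\zeta_i^l-\zeta_j^l|),\qquad |DV(\zeta_i)\Xi_i-\xi_E|\le\Lambda w(|V(\zeta_i)-E_0|). \tag{12}$$
The first inequality is required for all $i,j\ge0$ and all coordinates $l$, and the second for all $i\ge1$. This condition is definable when $V$ ranges over a definable family.

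**Lemma B.1.** *(a) Let $V$ range over a definable family, and let $c$ be a definable $C^1$ curve in $\mathbb R^{d+2}$. The set $B$ of parameters $\eta$ for which $(c(\eta),c'(\eta))$ is not $\Lambda$-good has at most $C$ components and measure at most $C/\Lambda$. The constant $C$ is independent of $V$ and $\Lambda$.*

*(b) If $(q,\xi)$ is $\Lambda$-good, there is $\Xi:\Omega\to\mathbb R^{1+d}$ with $\|\Xi(\zeta)-\Xi(\zeta')\|\le C_d\Lambda w(\|\zeta-\zeta'\|)$ and*
$$|\Xi^l(\zeta)-\Xi_0^l|\le\Lambda w(|\zeta^l-\zeta_0^l|),\qquad|DV(\zeta)\Xi(\zeta)-\xi_E|\le\Lambda w(|V(\zeta)-E_0|). \tag{13}$$

*Proof.* (a) The bound on the number of components is part of (T1). Write $c=(\zeta_0,E_0)$. For $\eta\in B$, choose definably a tuple $\zeta_i(\eta)$ for which (12) has no solution. At all but finitely many $\eta\in B$, the derivatives $\Xi_i=\zeta_i'(\eta)$ exist, and they must violate (12). By the chain rule, this means that
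$$|\phi'(\eta)|>\Lambda w(|\phi(\eta)|)$$
for one of the finitely many functions $\phi=\zeta_i^l-\zeta_j^l$ or $\phi=V(\zeta_i)-E_0$.

This cannot happen on an interval where $\phi$ is constant. On an interval where $\phi$ is monotone without zeros, we have $\int|\phi'|/w(|\phi|)\le\pi$, so it happens on a set of measure at most $\pi/\Lambda$. By (T1), the number of these intervals is uniformly bounded.

(b) For each $\zeta$, the inequalities (13) define a nonempty compact convex set of vectors. By (12), the hypothesis of (T4) holds for the metric above, with a constant depending only on $d$ times $\Lambda$. ∎

### B.2 Compactness

Call a definable function $V(t,y)$ *regular* if it is differentiable in $y$ for every $t$, and jointly $C^1$ away from finitely many values of $t$. In a definable family, the number of exceptional times is bounded by (T1).

Fix $p>1$. An *$\epsilon$-solution* consists of a regular $V$ on $[0,1]\times\mathbb R^d$, an integer $W\ge1/\epsilon$, points $Y_0,\dots,Y_W\in\mathbb B$, and numbers $\mu_j\ge0$, subject to (15) and (16) below. Put
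$$s:=1/W,\quad t_j:=js,\quad v_j:=W(Y_{j+1}-Y_j),\quad V_j:=V(t_j,Y_j),\quad g_j:=\nabla V(t_j,Y_j),$$
and define the residuals
$$\varrho_j:=\mu_j(v_j-v_{j-1})+v_j+g_j,\qquad0<j<W. \tag{14}$$
The requirements are
$$s\sum_j\|v_j\|^2\le1,\qquad s\sum_j|V_j|^p\le1,\qquad s\sum_j\|\varrho_j\|^2\le\epsilon^2, \tag{15}$$
$$\mu_j\le\epsilon W^{1/p},\qquad|\mu_{j+1}-\mu_j|\le\epsilon,\qquad\nabla V(t,\cdot)\text{ is $\epsilon W$-Lipschitz}. \tag{16}$$
We identify sequences indexed by $j$ with step functions on $[0,1]$.

**Lemma B.2.** *Take a sequence of $\epsilon$-solutions with $\epsilon\to0$ whose potentials belong to one definable family. Fix $\ell\in\mathbb N$ and a free ultrafilter. Then there are a nondegenerate interval $J$ and $C^\ell$ maps $Y,E$ on $J$ such that, along the ultrafilter,*
$$(Y_j)\to Y\text{ uniformly on }J,\qquad(v_j)\to Y'\text{ in }L^2(J),\qquad(V_j)\to E\text{ in }L^p(J).$$

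*Proof.* We suppress the index of the sequence. All limits, and the phrase "almost all members", refer to the ultrafilter.

*Step 1: Regularity in time.* By (15), for at least half of the indices $j$, the quantities $\|v_j\|$, $\|v_{j-1}\|$, $|V_j|$, and $\|\varrho_j\|$ are all at most $10$. At these times, (14) and (16) show that $\Theta:=(V,\nabla V)/(\epsilon W)$ is bounded by $C$ and $C$-Lipschitz in $y\in\mathbb B$. The set of all $t$ with these two properties has a bounded number of components. It therefore contains an interval whose length is bounded away from zero and on which $V$ is jointly $C^1$.

Let $B$ be the set of $t$ in this interval for which $\partial_t\Theta(t,y)$ exists and has norm above $\Lambda$ for some $y\in\mathbb B$. Choose such a point $y(t)$ definably. At all but finitely many $t\in B$,
$$\Lambda<\big\|\tfrac d{dt}\Theta(t,y(t))\big\|+C\|y'(t)\|.$$
The coordinates of $y(t)$ and $\Theta(t,y(t))$ are bounded and have a bounded number of monotone pieces. Integration gives $|B|\le C'/\Lambda$.

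For large fixed $\Lambda$, the complement of $B$ contains an interval whose length is bounded away from zero. There $\Theta(\cdot,y)$ is $\Lambda$-Lipschitz, because it is continuous and piecewise $C^1$. Passing to the limit of the endpoints, we obtain a fixed compact interval $J_0$ such that, for almost all members, $V$ is $C^1$ near $\Omega=J_0\times\mathbb B$ and
$$V\text{ and }\nabla V\text{ are }\mathcal O(\epsilon W)\text{-Lipschitz on }\Omega. \tag{17}$$

*Step 2: Admissible directions.* Call $\xi$ *admissible at $q$* if, for some fixed $\Lambda$, the pair $(q,\xi)$ is $\Lambda$-good for almost all members. The admissible vectors at $q$ form a linear space. By (T3), applied to the triples $(q,\xi,\Lambda)$, the set of admissible pairs is definable.

Every definable $C^1$ curve has a point at which its derivative is admissible. Indeed, take the constant $C\in\mathbb N$ of Lemma B.1(a) and fix $C+1$ distinct parameters. For large $\Lambda$, each component of $B$ contains at most one of them. So one of these parameters is good for each member, and hence one of them is good for almost all members.

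Apply this to the coordinate segments in a chart of a cell $M$. The definable set on which a given coordinate vector is not admissible contains no segment in that direction, so it has empty interior. Consequently:

(∗) *Outside a definable subset of smaller dimension, every tangent vector of $M$ is admissible.*

*Step 3: Fields with constant time component.* Applying Step 2 to the curve $t\mapsto(t,0,0)$, we find $\bar t$ in the interior of $J_0$ such that $(1,0,0)$ is admissible at $(\bar t,0,0)$. Let $\bar\Xi$ be the corresponding field from Lemma B.1(b). By (13), its time component $\bar\Xi^t$ is at least $\frac12$ on $J_1\times\mathbb B$, for a fixed open interval $J_1\ni\bar t$.

Now let $\xi$ be admissible at $q_0=(\zeta_0,E_0)$, with field $\Xi$. Define $X$ on $J_1\times\mathbb B$ by
$$(\xi_t,X):=\Xi+\frac{\xi_t-\Xi^t}{\bar\Xi^t}\,\bar\Xi .$$
With constants that depend on $(q_0,\xi)$ but not on the member, $X$ is bounded and
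$$\begin{gathered}\|X(\zeta)-X(\zeta')\|\lesssim w(\|\zeta-\zeta'\|),\qquad\|X(\zeta)-\xi_y\|\lesssim w(\|\zeta-\zeta_0\|),\\ |\xi_t\partial_tV+\langle\nabla V,X\rangle-\xi_E|\lesssim w(|V-E_0|)+w(\|\zeta-\zeta_0\|)\,w(|V|).\end{gathered} \tag{18}$$

*Step 4: A discrete energy inequality.* Assume $\xi_t\ge0$, and consider indices with $[t_j,t_{j+2}]\subset J_1$. Put $X_j:=W\int_{t_j}^{t_{j+1}}X(t,Y_j)\,dt$. By (17), on $[t_j,t_{j+1}]$ we have $V(t,Y_j)=V_j+\mathcal O(\epsilon)$ and $\nabla V(t,Y_j)=g_j+\mathcal O(\epsilon)$. Moreover,
$$V_{j+1}-V_j=\int_{t_j}^{t_{j+1}}\partial_tV(t,Y_j)\,dt+s\langle g_j,v_j\rangle+\mathcal O\big(\epsilon s(1+\|v_j\|^2)\big).$$
Multiplying by $\xi_t$ and using (18), we get
$$\xi_t(V_{j+1}-V_j)\le s\xi_E+s\langle g_j,\xi_tv_j-X_j\rangle+Csa_j+C\epsilon s(1+\|v_j\|^2),$$
where
$$a_j:=w(|V_j-E_0|+C\epsilon)+w\big(\|(t_j,Y_j)-\zeta_0\|+s\big)\big(\|v_j\|+w(|V_j|+C\epsilon)\big).$$

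Substitute $g_j=\varrho_j-v_j-\mu_j(v_j-v_{j-1})$, and set
$$b_j:=s\mu_j\big(\tfrac12\xi_t\|v_{j-1}\|^2-\langle v_{j-1},X_j\rangle\big).$$
Since $2\langle v_j-v_{j-1},v_j\rangle\ge\|v_j\|^2-\|v_{j-1}\|^2$, the terms containing $\mu_j$ contribute at most
$$b_j-b_{j+1}+Cs|\mu_{j+1}-\mu_j|(1+\|v_j\|^2)+s\mu_j\|v_j\|\,\|X_{j+1}-X_j\| .$$
By (18), $\|X_{j+1}-X_j\|\lesssim s(1+\|v_j\|)\log^2W$. By (16), $\max_j\mu_j\,s\log^2W\to0$. Using (15) and the bound on $X-\xi_y$, we arrive at
$$(\xi_tV_{j+1}+b_{j+1})-(\xi_tV_j+b_j)+s\xi_t\|v_j\|^2\le s\big(\xi_E+\langle\xi_y,v_j\rangle\big)+Csa_j+o_j, \tag{19}$$
where $\sum_j|o_j|\to0$. The sum $s\sum_ja_j$ is bounded, because $w(u)\lesssim1+u^p$. Finally,
$$\|(b_j)\|_{L^p}\le W^{-1/p}\sum_j|b_j|\lesssim\epsilon .$$

*Step 5: Passing to the limit.* By (15), $(Y_j)$ converges uniformly to some $Y\in H^1$, and $(v_j)$ converges weakly in $L^2$ to $Y'$. Likewise, $(\|v_j\|)$ has a weak limit $\bar v\in L^2$, and the measures $\|v_j\|^2dt$ have a weak-∗ limit $\mathfrak m\ge0$.

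Use (19) with $q_0=(\bar t,0,0)$ and $\xi=(1,0,0)$. It shows that $(V_j+b_j)$ has bounded positive variation on $J_1$. This function is also bounded in $L^1$. Comparison with one earlier and one later time shows that it is uniformly bounded on an open interval $J_2\Subset J_1$, so its total variation there is bounded too. By compactness, $(V_j)\to E$ in $L^p(J_2)$, where $E$ is right-continuous and of bounded variation.

Put $q(t):=(t,Y(t),E(t))$. We test (19) against nonnegative $C^1$ functions with compact support in $J_2$ and pass to the limit. For every $\xi$ admissible at $q_0$ with $\xi_t\ge0$, this gives the inequality of measures
$$\xi_t(dE+\mathfrak m)\le\Big[\xi_E+\langle\xi_y,Y'\rangle+C\,w(\|q(t)-q_0\|)(1+\bar v)\Big]dt. \tag{20}$$

Let $\mathcal C$ be the set of continuity points of $q$, whose complement is countable. Call $t\in\mathcal C$ *typical* if $q$ is differentiable at $t$, the measure $\mathfrak m$ has a finite derivative $\mathfrak m'(t)$, and $t$ is a Lebesgue point of $Y'$ and $\bar v$. Almost every $t$ is typical. At a typical $t$, take $q_0=q(t)$ and average (20) over shrinking intervals. We obtain
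$$\xi_t\big(E'(t)+\mathfrak m'(t)\big)\le\xi_E+\langle\xi_y,Y'(t)\rangle \tag{21}$$
for every $\xi$ admissible at $q(t)$ with $\xi_t\ge0$.

*Step 6: The limit lies on a manifold.* Among all definable sets containing $q(J'\cap\mathcal C)$ for some nonempty open interval $J'\subseteq J_2$, choose a set $S$ of least dimension. Decompose $S$ into $C^{\ell+1}$ cells. Let $S'$ be the closure of the union of the cells of smaller dimension, the frontiers of all cells, and the exceptional sets in (∗). Then $\dim S'<\dim S$.

By minimality, $q(t')\notin S'$ for some $t'\in J'\cap\mathcal C$. This point lies in one cell $M$ and in the closure of no other cell. By continuity at $t'$, we have $q(t)\in M\setminus S'$ for all $t\in\mathcal C$ near $t'$. At typical times in this neighborhood, $q'(t)$ is tangent to $M$, and (21) holds for all tangent vectors with $\xi_t\ge0$. Using $\pm\xi$ when $\xi_t=0$, and then $\xi=q'(t)$, we get
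$$\xi_E+\langle\xi_y,Y'(t)\rangle=0\quad\text{for all }\xi\in T_{q(t)}M\text{ with }\xi_t=0,\qquad\quad\mathfrak m'(t)\le\|Y'(t)\|^2. \tag{22}$$

*Step 7: Strong convergence and smoothness.* Fix one such typical time $t''$. By (22), the vector $(0,0,1)$ is not tangent to $M$ at $q(t'')$. Near this point, the last coordinate on $M$ is therefore a $C^1$ function of $(t,y)$. Hence $E$ is absolutely continuous near $t''$.

Inequality (20) with $q_0=(\bar t,0,0)$ and $\xi=(1,0,0)$ now shows that $\mathfrak m$ has no singular part there. By (22), $\mathfrak m\le\|Y'\|^2dt$. So $\lim\int_J\|v_j\|^2\le\int_J\|Y'\|^2$ on a small compact interval $J$ around $t''$, and the weak convergence of $(v_j)$ is strong on $J$.

For $q\in M$ near $q(t'')$, the space $T^0_q:=\{\xi\in T_qM:\xi_t=0\}$ has codimension one in $T_qM$. The form $\langle\xi_y,\xi_y'\rangle$ is positive definite on it. Hence there is a unique $G(q)\in T_qM$ with
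$$G_t(q)=1,\qquad \xi_E+\langle\xi_y,G_y(q)\rangle=0\quad\text{for all }\xi\in T_q^0,$$
and $G$ is $C^\ell$. By (22), after shrinking $J$, the absolutely continuous curve $q$ solves $q'=G(q)$ almost everywhere on $J$. It is therefore $C^\ell$. ∎

### B.3 Improving a polynomial approximation

Fix $N\in\mathbb N$, and let $\mu$ and $\mathcal L$ be as in Proposition 3.1. Let $\mathcal P$ be the space of polynomial curves of degree at most $N$. Let $\mathcal Q$ consist of the functions $Q_1+\mu Q_2$, where $Q_1,Q_2$ are scalar polynomials of degree at most $2N$.

Consider a potential $U(t,x)$, an integer interval $I$ of length $W=|I|$, any sequence $\{x^k\}_{k\in I}$, and $(P,Q)\in\mathcal P\times\mathcal Q$. With $y^k:=x^k-P(k)$, define the *excess* $\mathcal E_U(I,P,Q)\ge0$ by
$$\mathcal E_U^2:=\max\Big\{\max_k\|y^k\|^2,\ \ W\sum_k\|\Delta y^k\|^2,\ \ W^{1-\frac1p}\Big(\sum_k\big|U(k,x^k)+\langle\mathcal LP(k),y^k\rangle-Q(k)\big|^p\Big)^{\frac1p}\Big\}.$$
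Here and below, sums use only those terms whose iterates have indices in $I$.

**Lemma B.3.** *For every definable family of potentials, there is $\epsilon>0$ with the following property. Let $U$ be a regular member and $R\ge\mathcal E_U(I,P,Q)$, $R>0$. Suppose that $W\ge1/\epsilon$ and that, on $I$,*
$$\mu\le\epsilon W^{1/p},\qquad|\mu'|\le\epsilon,\qquad\nabla U(t,\cdot)\text{ is $\epsilon$-Lipschitz},\qquad W\sum_k\|\mathcal Lx(k)+\nabla U(k,x^k)\|^2\le\epsilon^2R^2 .$$
*Then there are an integer interval $\tilde I\subset I$ with $\delta:=|\tilde I|/W\in[\epsilon,\frac12]$ and $(\tilde P,\tilde Q)\in\mathcal P\times\mathcal Q$ such that $\mathcal E_U(\tilde I,\tilde P,\tilde Q)\le\delta^NR$.*

*Proof.* Suppose that there are counterexamples with $\epsilon\to0$. Write $I=[k_0,k_0+W]$ and $k=k_0+Wt$, and put
$$Y_j:=\frac{y^{k_0+j}}R,\qquad V(t,y):=\frac W{R^2}\Big[U\big(k,P(k)+Ry\big)+R\langle\mathcal LP(k),y\rangle-Q(k)\Big].$$
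With $\mu_j=\mu(k_0+j)$, these are $\epsilon$-solutions. Their potentials lie in one definable family, because $\mathcal P$ and $\mathcal Q$ are finite-dimensional. Apply Lemma B.2 with $\ell=2N+1$.

At an interior point $t'$ of $J$, let $P_*$ be the Taylor polynomial of $Y$ of degree $N$. Let $Q_*$ be the Taylor polynomial of $E+\langle P_*',Y-P_*\rangle$ of degree $2N$. Define
$$\tilde P(k):=P(k)+RP_*(t),\qquad\tilde Q(k):=Q(k)-R\langle\mathcal LP(k),P_*(t)\rangle+\frac{R^2}WQ_*(t).$$
Then $(\tilde P,\tilde Q)\in\mathcal P\times\mathcal Q$. At $k=k_0+j$, we have
$$\frac W{R^2}\Big[U(k,x^k)+\langle\mathcal L\tilde P,x^k-\tilde P\rangle-\tilde Q\Big]=V_j+\big\langle P_*'(t_j)+o(1),\,Y_j-P_*(t_j)\big\rangle-Q_*(t_j),$$
where we used $\mu/W\to0$.

Let $\tilde I$ correspond to $[t',t'+\delta_0]\subset J$, with endpoints rounded to integers. By Lemma B.2 and Taylor's theorem, each of the three entries of $\mathcal E_U(\tilde I,\tilde P,\tilde Q)^2/R^2$ has a limit of size $\mathcal O(\delta_0^{2N+2})$. For small fixed $\delta_0$, almost all members therefore satisfy the conclusion. This is a contradiction. ∎

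## Appendix C. Proof of Proposition 3.1

Let $d_i^k:=\nabla F_i(\hat y_i)$ be the gradients computed in epoch $k$. Define
$$c(\beta):=\sum_{i=1}^m\beta^i,\qquad\omega_i(\beta):=\frac1{c(\beta)}\sum_{l=0}^{m-i}\beta^l,\qquad\tilde\omega_i(\beta):=\beta^{m-i}-\beta^m\omega_i(\beta).$$
These functions are smooth near $\beta=1$. Summing the geometric series gives
$$\omega_i(\beta)+\tilde\omega_i(\beta)=1/\beta\qquad\text{for every }i. \tag{23}$$
With $M_k:=1/(\alpha_kc(\beta_k))$, unrolling (3) yields
$$-M_k\Delta x^k=u^k+\sum_i\omega_i(\beta_k)d_i^k,\qquad u^{k+1}=\beta_k^mu^k+\sum_i\beta_k^{m-i}d_i^k. \tag{24}$$
Eliminating the buffers, we obtain
$$M_k\Delta x^k-\beta_{k-1}^mM_{k-1}\Delta x^{k-1}+\sum_i\big[\omega_i(\beta_k)d_i^k+\tilde\omega_i(\beta_{k-1})d_i^{k-1}\big]=0. \tag{25}$$

Set $\Gamma_t:=M_t-\beta_{t-1}^mM_{t-1}$, and define
$$\mu(t):=\frac{\beta_{t-1}^mM_{t-1}}{\Gamma_t},\qquad h(t):=\frac m{\beta_{t-1}\Gamma_t},$$
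$$\Phi(t,x,z):=\frac1{\Gamma_t}\sum_{i=1}^m\big[\omega_i(\beta_t)F_i(x+z_i)+\tilde\omega_i(\beta_{t-1})F_i(x+z_{m+i})\big].$$
Since $M_t-M_{t-1}=\mathcal O(M_t/t)$ and $r<1$, we have $\Gamma_t\sim(1-\beta_t)/\alpha_t$. This gives the limits in (b). The functions $t\mu'/\mu$ and $th'/h$ are definable, so they have limits. By l'Hôpital's rule these limits are $r$ and $\tau-1$, which completes (b).

Next, regard one epoch as a function of its starting point $x$ and its scaled buffer $\bar u:=\alpha_tu$. By induction over (3), each $d_i$ is $\mathcal O(1)$-Lipschitz in $(x,\bar u)$, and $\|d_i\|\lesssim\sigma(x)+\|\bar u\|$. Each offset $\hat y_i-x$ is a linear combination of $\bar u$ and the vectors $\alpha_td_j$, with bounded coefficients. By (24), the displacement $v$ of the epoch satisfies
$$\bar u=-\frac v{c(\beta_t)}-\alpha_t\sum_i\omega_i(\beta_t)\,d_i(x,\bar u).$$
For large $t$, the right-hand side is a contraction in $\bar u$. So $\bar u$, and hence $\hat y_i-x=:Z_i^\circ(t,x,v)$, is uniquely determined by $(t,x,v)$. It is $\mathcal O(\alpha_t)$-Lipschitz in $x$ and $\mathcal O(1)$-Lipschitz in $v$, and
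$$\|Z_i^\circ(t,x,v)\|\lesssim\|v\|+\alpha_t\sigma(x). \tag{26}$$
Define $Z(t,x,v,v')$ by its components
$$Z_i:=Z_i^\circ(t,x,v'),\qquad Z_{m+i}:=Z_i^\circ(t-1,x-v,v)-v .$$
Dividing (25) by $\Gamma_k$ gives (4). The Lipschitz bounds and the bound on $\|Z\|$ in (c) follow from the construction. The last bound in (c) follows from (23), from $\sum_iF_i=mf$, and from $|\beta_t-\beta_{t-1}|\lesssim t^{-1-r}\lesssim\alpha_t$. Part (d) follows from the formulas, since the unique solution of a definable equation is definable. ∎

## Appendix D. Proof of Theorem 3.3

*Step 1: Setup.* By (B.b) and (26), all points at which gradients are evaluated lie in a bounded set. Multiply each $f_i$ by a compactly supported semialgebraic $C^2$ function that equals one near this set. The run does not change, and (A.a) still holds with other constants. We may thus assume that the $f_i$ are globally definable.

We may also assume $\kappa<1-r$. Choose, in this order, $p>1$, $c>0$, and integers $i_*$ and $N$ such that
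$$r<\frac{1-\kappa}p,\qquad c<\min\{1-\tau,\gamma-\tau\},\qquad\frac{ci_*}3\ge A+2,\qquad\frac{ci_*}{2N}\le\frac\kappa4 .$$
The choice of $c$ gives
$$h(t)(1+K\alpha_t)=o(K^{-c})\qquad\text{uniformly for }t\in[K,2K]. \tag{27}$$
By (S.b), for large $K$ the permutation is constant on an integer interval $I_0\subseteq[K,2K]$ of length at least $K^{1-\kappa/2}$. Let $\Phi$ and $Z$ belong to this permutation. For $P\in\mathcal P$, put
$$Z_P(t):=Z\big(t,P(t),\Delta P(t-1),\Delta P(t)\big).$$

Given $P_0=0$ and $P_1,\dots,P_i\in\mathcal P$, define
$$U_i(t,x):=\Phi\big(t,x,Z_{P_i}(t)\big)-S_i(t).$$
Here $S_0=0$, and for $i\ge1$ the function $S_i$ is determined by $U_i(t,P_i(t))=U_{i-1}(t,P_i(t))$. These potentials are regular, since $Z_{P_i}$ and $S_i$ are piecewise $C^1$. For $i\le i_*$ and all permutations, they lie in one definable family, which does not depend on $K$. Let $\epsilon$ be the constant of Lemma B.3 for this family.

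We construct nested intervals $I_i$ and pairs $(P_i,Q_i)$, for $0\le i\le i_*$, such that
$$|I_i|\ge\big(\epsilon K^{-\frac c{2N}}\big)^i|I_0|,\qquad\mathcal E_{U_i}(I_i,P_i,Q_i)\le R_i:=K^{2-\frac{ci}3}. \tag{28}$$
For large $K$, all intervals in the construction have length at least $K^{1-\kappa}$. By Proposition 3.1 and the choice of $p$, the conditions of Lemma B.3 on $W$, $\mu$, and the Lipschitz constant then hold. For $i=0$, take $Q_0=0$. The excess is $\mathcal O(K)$ because the iterates are bounded, so (28) holds.

*Step 2: Improvement for a fixed potential.* Assume (28) for some $i<i_*$, and put $y^k=x^k-P_i(k)$. At interior points of $I_i$, (4) and Proposition 3.1(c) give
$$\|\mathcal Lx(k)+\nabla U_i(k,x^k)\|\lesssim h(k)\big(\|\Delta y^{k-1}\|+\|\Delta y^k\|+\alpha_k\|y^k\|\big).$$
By (27) and (28),
$$|I_i|\sum_k\|\mathcal Lx(k)+\nabla U_i(k,x^k)\|^2\le K^{-2c}R_i^2. \tag{29}$$

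Starting from $(I_i,P_i,Q_i)$, apply Lemma B.3 repeatedly with the potential $U_i$. On the current interval $I$, use $R=(|I|/|I_i|)^NR_i$, and continue while $|I|>K^{-c/(2N)}|I_i|$. Throughout, $R\ge K^{-c/2}R_i$, so (29) supplies the residual condition. Each application at least halves the length, so the process stops. It yields $(I_{i+1},P_{i+1},Q_{i+1})$ with
$$|I_{i+1}|\ge\epsilon K^{-\frac c{2N}}|I_i|,\qquad\mathcal E_{U_i}(I_{i+1},P_{i+1},Q_{i+1})\le K^{-c/2}R_i .$$

*Step 3: Updating the potential.* Let $W=|I_{i+1}|$. At the integer points of $I_{i+1}$, we have $\|P_{i+1}-P_i\|\le2R_i$. By (T5) and Proposition 3.1(c),
$$\|Z_{P_{i+1}}(k)-Z_{P_i}(k)\|\lesssim(W^{-1}+\alpha_k)R_i .$$
The function $(U_{i+1}-U_i)(k,\cdot)$ vanishes at $P_{i+1}(k)$, and its gradient is $\mathcal O(h(k)(W^{-1}+\alpha_k)R_i)$. Since $\|x^k-P_{i+1}(k)\|\le R_i$, (27) gives
$$W\,|U_{i+1}(k,x^k)-U_i(k,x^k)|\le K^{-c}R_i^2 .$$
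Replacing $U_i$ by $U_{i+1}$ affects only the third entry of the excess. Therefore, for large $K$,
$$\mathcal E_{U_{i+1}}(I_{i+1},P_{i+1},Q_{i+1})^2\le3K^{-c}R_i^2\le R_{i+1}^2 .$$
This proves (28) for $i+1$.

Finally, $|I_{i_*}|\ge K^{1-\kappa}$ and $R_{i_*}\le K^{-A}$. The theorem follows with $I=I_{i_*}$ and $P=P_{i_*}$. ∎

## References

[1] J.-F. Aujol, C. Dossal, and A. Rondepierre, *Optimal convergence rates for Nesterov acceleration*, SIAM J. Optim., 29 (2019).

[2] M. Avellaneda and F.-H. Lin, *Compactness methods in the theory of homogenization*, Comm. Pure Appl. Math., 40 (1987).

[3] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim., 18 (2007).

[4] A. Cabot, H. Engler, and S. Gadat, *On the long time behavior of second order differential equations with asymptotically small dissipation*, Trans. Amer. Math. Soc., 361 (2009).

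[5] C. Fefferman and P. Shvartsman, *Sharp finiteness principles for Lipschitz selections*, Geom. Funct. Anal., 28 (2018); arXiv:1801.00325.

[6] A. Haraux and M. A. Jendoubi, *Asymptotics for a second order differential equation with a linear, slowly time-decaying damping term*, Evol. Equ. Control Theory, 2 (2013).

[7] J. Hermant, *Acceleration for Polyak–Łojasiewicz functions with a gradient aiming condition*, arXiv:2602.10022.

[8] C. Josz, *Global convergence of the gradient method for functions definable in o-minimal structures*, Math. Program., 202 (2023).

[9] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998).

[10] X. Li, A. Milzarek, and J. Qiu, *Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality*, SIAM J. Optim., 33 (2023).

[11] D. Marker and C. Steinhorn, *Definable types in o-minimal theories*, J. Symbolic Logic, 59 (1994).

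[12] T. Mostowski, *Lipschitz equisingularity*, Dissertationes Math., 243 (1985).

[13] A. Orvieto, *Heavy-ball acceleration beyond quadratics via Verlet energies*, arXiv:2612.10227.

[14] V. P. Palamodov, *Stability of motion and algebraic geometry*, Amer. Math. Soc. Transl. Ser. 2, 168 (1995).

[15] J. Qiu, B. Ma, and A. Milzarek, *Random reshuffling with momentum: Complexity bounds and last-iterate convergence*, arXiv:2404.18452.

[16] L. Shaw and P. A. Whalley, *Randomised splitting methods and stochastic gradient descent*, arXiv:2504.04274.

[17] P. Speissegger, *The Pfaffian closure of an o-minimal structure*, J. Reine Angew. Math., 508 (1999).

[18] T. H. Tran, L. M. Nguyen, and Q. Tran-Dinh, *SMG: A shuffling gradient-based method with momentum*, Proc. ICML, 2021.

[19] P. Tseng, *An incremental gradient(-projection) method with momentum term and adaptive stepsize rule*, SIAM J. Optim., 8 (1998).

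[20] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[21] P. Yue, C. Fang, and Z. Lin, *On the lower bound of minimizing Polyak–Łojasiewicz functions*, Proc. COLT, 2023.
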